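\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,10in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathfrak{S}_n}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}
\title{What permuting neurons can explain:\\ descrambling beyond the SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-0.6in}

\begin{abstract}
Descrambling explains a layer of a neural network by changing basis, within a prescribed group, until its signals are smooth. Over the orthogonal group the answer is the SVD. We solve the problem asymptotically over the permutation group, which commutes with every activation function. (1) For independent neurons with an arbitrary law, we characterize the local patterns that a reordering can display, up to a constant factor in the width $n$. (2) For rotation-invariant layers, under a mild condition on the spectrum, the optimal smoothness is given by an explicit formula with an information budget of $\log n$ per neuron. The descrambled principal components have the spectra of low-pass filters, although no order is hidden in the layer. (3) For neurons with density $\rho$ in $\R^d$, the optimal mean squared second difference is $\frac{d+2+o_d(1)}{2\pi e}\,n^{-2/d}\int\rho^{1-2/d}$. Permutations therefore measure a R\'enyi entropy that the SVD cannot see. Together with the orthogonal solution, (2) covers every closed group between the permutations and the rotations.
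\end{abstract}

\section{Introduction}

An explanation of a neural network (NN) is convincing only if the procedure that found it would not have found the same thing in noise. This matters most for methods that search a large family of representations for the most readable one. \emph{Descrambling}, introduced by Amey, Keeley, Choudhury and Kuprov \cite{amey}, is such a method. Sule, Spencer and Czaja \cite{ssc} proved that over the orthogonal group it reduces to principal component analysis. They asked how much of the resulting explanation is an artefact of the procedure, and they proposed other groups and other losses as the route to nonlinear and cross-layer structure. This paper takes up both questions.

\subsection{Descrambling over a group}

Consider a hidden layer of $n$ neurons and a matrix $X$ of $N$ inputs. Let $S=N^{-1/2}W_\ell\phi\cdots\phi W_1X$ be the normalized matrix of preactivations, with one row per neuron. For a closed group $G\subseteq O(n)$, smoothness descrambling is the problem
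\begin{equation}\label{eq:problem}
\eta^*(G,S)=\min_{P\in G}\eta(P,S),\qquad \eta(P,S)=\frac1n\|DPS\|_F^2 .
\end{equation}
Here $D$ is the periodic second derivative matrix with unit grid spacing. For an even function $g$ on $[-\pi,\pi]$, let $C_g$ be the circulant matrix with eigenvalue $g(\theta)$ at each frequency $\theta\in\frac{2\pi}{n}\mathbb Z\cap(-\pi,\pi]$. Then $D^\top D=C_a$, where
\[
a(\theta)=16\sin^4(\theta/2)\ \ \text{(finite differences)}\qquad\text{or}\qquad a(\theta)=\theta^4\ \ \text{(spectral)}.
\]

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $SS^\top/n$ and $\omega_1\le\omega_2\le\cdots$ those of $C_a$. The orthogonal solution is $\eta^*(O(n),S)=\sum_k\lambda_k\omega_k$, attained by sending principal components to Fourier modes \cite{ssc}. In particular, it cannot tell a layer from a random rotation of that layer.

Amey et al.\ require every descrambler group to contain the permutation matrices $\Sn$. This smallest choice has a special status. Permutations commute with $\phi$, so all hidden layers can be descrambled at once, and the result is a network of the same architecture computing the same function. Reordering for smoothness is also used in practice, through travelling salesman heuristics \cite{nern,neumeta}. But over $\Sn$, \eqref{eq:problem} is a quadratic assignment problem, and no eigendecomposition solves it.

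To our knowledge its asymptotic value has not been determined for random layers. For first differences of points in $\R^d$, the relevant theory is that of Beardwood, Halton and Hammersley \cite{bhh}, with high-dimensional asymptotics due to Rhee \cite{rhee}. For tours with bounded acceleration, orders of growth are known \cite{savla}. Sharp first-moment answers are known for tight Hamilton cycles in random hypergraphs \cite{ns} and for the overlap of two random graphs \cite{ddg}. Those models have independent edges, whereas in \eqref{eq:problem} all costs are functions of the same $n$ neurons.

\subsection{Goals of this work and summary of results}

Our goal is to determine how much order a permutation can produce in a layer whose neurons came in no order at all. This is the benchmark that a descrambled explanation has to beat. The results are as follows.
\smallskip

\noindent{\bf 1.} For i.i.d.\ neurons with any law, a local pattern can be displayed only if its likelihood ratio is at most $n$ per neuron. It can be displayed approximately if this holds with a large constant factor to spare (Theorem~\ref{thm:motif}). For every bounded local explainability loss, the optimum is thereby enclosed between two values of one linear program (Corollary~\ref{cor:lp}).

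\noindent{\bf 2.} For rotation-invariant layers we find $\eta^*(\Sn,S)$ up to a factor $1+o(1)$, as an explicit function of the singular values (Theorem~\ref{thm:value}). We also find the power spectra produced by every near-optimal descrambler (Theorem~\ref{thm:shape}).

\noindent{\bf 3.} For i.i.d.\ neurons with a density in $\R^d$, we find the optimum up to a relative error $O(d^{-2}\log^2d)$ (Theorem~\ref{thm:density}). It depends on the whole density, not only on the covariance.
\smallskip

\noindent Sections \ref{sec:training} and \ref{sec:groups} carry these results to trained networks and to all other closed groups between $\Sn$ and $O(n)$.

\section{Results}

Throughout, $c$ and $C$ denote positive absolute constants, $[L]=\{1,\dots,L\}$, and ``w.h.p.'' means with probability tending to one as $n\to\infty$.

All our constructions come from one lemma: a short dependent sequence can be hidden in an independent sample by changing very few points. Let $(\mathcal X,\mu)$ be a standard Borel probability space. Suppose that $Q$ is a law on $\mathcal X^L$ with density $q$ with respect to $\mu^L$. For $A\subseteq[L]$, let $q_A$ be a version of the density of the coordinates in $A$, and put
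\[
\kappa(A)=\E_{Y\sim Q}\,\#\{\text{injections }\psi:A\to[L]\ :\ q_A(Y\circ\psi)>0\}\le L^{|A|},
\]
where $(Y\circ\psi)_j=Y_{\psi(j)}$. The distance between two lists of equal length is the least number of entries of one that must be changed to obtain a rearrangement of the other. For two laws on lists, $\mathcal W$ denotes the infimum of the expected distance over all couplings.

\begin{lemma}\label{lem:plant}
Let $m\ge L^2$. If $q$ is bounded and $q_{\{j\}}\le1+\epsilon$ for every $j$, then
\[
\mathcal W(\mu^m,\,Q\otimes\mu^{m-L})^2\le\frac{L^2\epsilon}{2}+\sum_{|A|\ge2}\kappa(A)\,\|q_A\|_\infty\,m^{1-|A|}.
\]
\end{lemma}

\begin{remark}
The proof combines a second moment computation, as in soft covering \cite{cuff}, with Marton's inequality \cite{marton}. The latter says that any law $\nu$ on $\mathcal X^m$ can be coupled with $\mu^m$ at expected Hamming distance at most $(m\,\mathrm{KL}(\nu\|\mu^m)/2)^{1/2}$. The lemma plays the role that the nibble plays for hypergraph matchings \cite{kahn}. Its advantage is that the unused points are exactly independent after each step.
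\end{remark}

\begin{proof}
Put a draw from $Q$ at a uniformly random $L$-tuple $\mathbf i$ of distinct positions in $[m]$, and fill the other positions independently from $\mu$. The resulting law $\nu$ has density $U(x)=\E_{\mathbf i}\,q(x_{\mathbf i})$, and $\mathrm{KL}(\nu\|\mu^m)\le\Var U$, the variance being taken under $\mu^m$.

Two independent tuples $\mathbf i,\mathbf i'$ determine a set $A$ and an injection $\psi:A\to[L]$ that record their coincidences $i_j=i'_{\psi(j)}$. A given pair $(A,\psi)$ has probability at most $(m-|A|)!/m!$. This equals $1/m$ if $|A|=1$, and it is always at most $2m^{-|A|}$. Given $(A,\psi)$, the covariance of $q(x_{\mathbf i})$ and $q(x_{\mathbf i'})$ is $\E_Q\,q_A(Y\circ\psi)-1$. It vanishes for $A=\emptyset$ and is at most $\epsilon$ for each of the $L^2$ pairs with $|A|=1$. For $|A|\ge2$ we use $\sum_\psi\E_Q\,q_A(Y\circ\psi)\le\kappa(A)\|q_A\|_\infty$. Hence
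\[
m\Var U\le L^2\epsilon+2\sum_{|A|\ge2}\kappa(A)\|q_A\|_\infty m^{1-|A|},
\]
and Marton's inequality finishes the proof.
\end{proof}

The distance $\mathcal W$ obeys the triangle inequality, and it does not increase when the same independent list is appended on both sides. So, with $m_b=n-(b-1)L$,
\begin{equation}\label{eq:telescope}
\mathcal W(\mu^n,\,Q_1\otimes\cdots\otimes Q_B\otimes\mu^{n-BL})\le\sum_{b=1}^B\mathcal W(\mu^{m_b},\,Q_b\otimes\mu^{m_b-L}).
\end{equation}

\subsection{Permutation descrambling: general results}

Regard a neuron as a point of $\mathcal X$. It may record incoming weights, outgoing weights and nonlinear responses together. A \emph{motif} of length $L$ is a law $Q\ll\mu^L$ all of whose one-point marginals are $\mu$. It has \emph{complexity at most $M$} if $q_A\le M^{|A|-1}$ for all nonempty $A\subseteq[L]$. Positions in an ordering are taken modulo $n$.

\begin{theorem}[Attainable motifs]\label{thm:motif}
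Let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu$, and let $2\le L\le n$.

(a) Let $\pi$ be any ordering, possibly depending on the sample, and let $J$ be an independent uniform position. The law of $(X_{\pi(J+1)},\dots,X_{\pi(J+L)})$ is a motif of complexity at most $n$.

(b) Let $Q$ be a motif and $M\ge1$. Suppose that, with $Q$-probability at least $1-\delta$, we have $q_A(Y_A)\le M^{|A|-1}$ for all $|A|\ge2$. Then the sample can be coupled with $\lfloor n/L\rfloor$ independent draws from $Q$, and then ordered, so that it agrees with their concatenation outside an expected fraction $2\sqrt\delta+4L\sqrt{M/n}$ of the $n$ positions.
\end{theorem}

\begin{proof}
(a) Let $E\subseteq\mathcal X^A$. Different values of $J$ select different tuples of distinct indices. The probability that the $A$-coordinates of the window lie in $E$ is therefore at most $1/n$ times the expected number of all such tuples in $E$. This is at most $n^{|A|-1}\mu^A(E)$. For $|A|=1$ the inequality forces the marginal to be $\mu$.

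(b) We may assume $\delta\le1/2$. Let $Q'$ be $Q$ conditioned on the stated event. Its densities satisfy $q'_{\{j\}}\le1+2\delta$ and $q'_A\le2M^{|A|-1}$. For $m\ge L^2M$ the sum in Lemma~\ref{lem:plant} is at most
\[
2\sum_{k\ge2}\frac{L^{2k}}{k!}\Big(\frac Mm\Big)^{k-1}\le\frac{2L^4M}{m}.
\]
Passing from $Q'$ back to $Q$ costs at most $L\delta$, so
\[
\mathcal W(\mu^m,Q\otimes\mu^{m-L})\le2L\sqrt\delta+L^2\sqrt{2M/m}.
\]
For $L\le m<L^2M$ this bound is trivial, because it exceeds $L$. Now apply \eqref{eq:telescope} with $\sum_bm_b^{-1/2}\le2\sqrt n/L$, and count the fewer than $L$ remaining positions as disagreements.
\end{proof}

Let $F:\mathcal X^w\to[0,1]$ be any measurable explainability loss of $w$ consecutive neurons. Let $V_L(M)$ be the infimum of
\[
\frac1{L-w+1}\sum_{j=0}^{L-w}\E_QF(Y_{j+1},\dots,Y_{j+w})
\]
over motifs of length $L$ and complexity at most $M$. This is a linear program in $Q$.

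\begin{corollary}\label{cor:lp}
If $L\ge\max(2,w)$ and $n\ge L^4$, then
\[
V_L(n)\le\E\min_\pi\frac1n\sum_{i=1}^nF(X_{\pi(i+1)},\dots,X_{\pi(i+w)})\le V_L(n/L^4)+\frac{5w}{L}.
\]
\end{corollary}

\begin{proof}
Apply (a) to a minimizing order for the lower bound. For the upper bound, apply (b) with $\delta=0$. The expected fraction of disagreements is at most $4/L$, and each affects at most $w$ windows. At most a fraction $w/L$ of the windows start in a draw and leave it.
\end{proof}

\subsection{Rotation-invariant layers}

We return to the smoothness loss, with either choice of $a$. Suppose that
\[
SS^\top=n\sum_{k=1}^n\lambda_ku_ku_k^\top,
\]
where $\lambda_1\ge\cdots\ge\lambda_n\ge0$ are deterministic and may depend on $n$, and $(u_1,\dots,u_n)$ is Haar distributed on $O(n)$. Every layer whose law is invariant under $S\mapsto OS$ has this form after conditioning on its singular values. We assume only that no bounded number of components dominates by a power of $n$:
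\begin{equation}\tag{H}
\log(\lambda_1/\lambda_k)=o(\log n)\quad\text{for each fixed }k.
\end{equation}
This holds for the first $n$ terms of any fixed positive decreasing sequence, and for flat spectra of growing rank.

Write $\av g=\frac1{2\pi}\int_{-\pi}^\pi g$. Since $1/a$ is not integrable, for each $\beta\ge0$ there is a unique $\gamma(\beta)\in(0,1]$ such that
\[
s_\beta=\frac1{\beta a+\gamma(\beta)}\quad\text{satisfies}\quad\av s_\beta=1.\qquad\text{Put}\quad r(\beta)=-\tfrac12\av\log s_\beta .
\]
By Lemma~\ref{lem:scalar} below, $r$ increases from $0$ to $\infty$. Define $\tau>0$, the effective dimension $d_*$, and the value $\mathcal E$ by
\begin{equation}\label{eq:formula}
\sum_kr(\lambda_k/\tau)=\log n,\qquad d_*=\sum_k\big(1-\gamma(\lambda_k/\tau)\big),\qquad\mathcal E=\tau d_* .
\end{equation}
We abbreviate $\beta_k=\lambda_k/\tau$, $\gamma_k=\gamma(\beta_k)$ and $s_k=s_{\beta_k}$.

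\begin{theorem}[Optimal smoothness]\label{thm:value}
Assume (H). Let $G$ be any deterministic group with $\Sn\subseteq G\subseteq O(n)$ and $|G|\le n^n$. Then $\eta^*(G,S)/\mathcal E\to1$ in probability.
\end{theorem}

\begin{theorem}[Shape of the descramblers]\label{thm:shape}
In the same setting, let $P\in G$ depend on $S$ and satisfy $\eta(P,S)/\mathcal E\to1$ in probability. Then, for every fixed even function $g$ of bounded variation,
\[
\frac1{d_*}\sum_{k\le d_*}\big|(Pu_k)^\top C_{g/s_k}(Pu_k)-\av g\big|\to0\quad\text{in probability}.
\]
\end{theorem}

\begin{remark}
By Lagrange multipliers, $\mathcal E$ is the minimum of $\sum_k\lambda_k\av(as_k)$ over power spectra with $\av s_k=1$ and $-\frac12\sum_k\av\log s_k\le\log n$. It has the form of a reverse water-filling problem \cite{ct}, in which $\log n$ units of information per neuron are shared among the components.

Theorem~\ref{thm:shape} says that the periodogram of $Pu_k$, divided by $s_k$, is asymptotically flat for most leading components. For the spectral matrix used in \cite{amey}, $s_k(\theta)$ is proportional to $1/(1+(\theta/\theta_k)^4)$ with $\theta_k=(\gamma_k/\beta_k)^{1/4}$. This is the power response of a second-order Butterworth filter. Thus descrambling by permutations turns noise into the output of a bank of low-pass filters.
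\end{remark}

\begin{lemma}\label{lem:scalar}
The function $1-\gamma(\beta)=\beta\av(as_\beta)$ is increasing and comparable to $\min(1,\beta)$. Moreover,
\[
\beta r'(\beta)\asymp\min(1,\beta^2),\qquad r(\beta)\ge\tfrac12\log\beta-C,\qquad\gamma(\beta)\ge c(1+\beta)^{-1/3},
\]
and $s_\beta=1-\beta(a-\av a)+O(\beta^2)$ uniformly for $\beta\le1$.
\end{lemma}

\begin{proof}
The identity follows by averaging $(\beta a+\gamma)s_\beta=1$. Implicit differentiation gives $\gamma'=-\av(as_\beta^2)/\av(s_\beta^2)<0$. With $\gamma(0)=1$, this yields the comparison and the expansion. Also
\[
2\beta r'=1-\gamma+\beta\gamma'=1-1/\av(s_\beta^2),\qquad\av(s_\beta^2)=1+\av\big((s_\beta-1)^2\big).
\]
The last average is continuous and positive for $\beta>0$, and it is comparable to $\beta^2$ near zero. It stays bounded below as $\beta\to\infty$, because then $s_\beta(\theta)\to0$ for $\theta\ne0$. The bound on $r$ follows from $s_\beta\le1/(\beta a)$. The bound on $\gamma$ follows from $1\ge\av\frac1{\beta\theta^4+\gamma}\ge c\gamma^{-1}\min(1,(\gamma/\beta)^{1/4})$.
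\end{proof}

For the proofs, rescale so that $\tau=1$ and $\mathcal E=d_*$. Put $v_*=\sum_k\min(1,\beta_k^2)$ and $p=\lceil\log^2n\rceil$. Since $kr(\beta_k)\le\log n$, we have $\beta_k\le Cn^{2/k}$. Integrating $r'$ gives $\log n\le C(1+\log_+\beta_1)v_*$. With (H) these imply
\begin{equation}\label{eq:head}
\beta_1\le n^{o(1)},\qquad d_*\ge cv_*\to\infty .
\end{equation}
For $k>p/2$ we have $r(\beta_k)\le2\log n/p$, so $\beta_k=o(1)$ and $\sum_{k>p/2}\beta_k\le Cd_*$. Therefore
\begin{equation}\label{eq:tail}
\sum_{k>p}r(\beta_k)\asymp\sum_{k>p}\beta_k^2\le C\beta_pd_*,\qquad\beta_p=o(1),\qquad\beta_p\le Cd_*/p .
\end{equation}

Realize $u_1,\dots,u_p$ by Gram--Schmidt from independent standard Gaussian vectors $z_1,\dots,z_p\in\R^n$. W.h.p.\ $\|u_k-z_k/\sqrt n\|\le n^{-1/3}$ for all $k\le p$. So in any sum over $k\le p$ of quadratic forms of norm $n^{o(1)}$, we may exchange $u_k$ and $z_k/\sqrt n$ with total error $o(1)$.

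The rows $X_1,\dots,X_n$ of $(z_1,\dots,z_p)$ are i.i.d.\ with law $\mu=N(0,I_p)$. Write $\|x\|_\beta^2=\sum_{k\le p}\beta_kx_k^2$, summed over entries when $x$ is a sequence. The next lemma will join motifs cheaply. It adapts the space-filling curve heuristic \cite{pb}.

\begin{lemma}\label{lem:tour}
Let $\mathcal T(\delta)$ be the maximum, over subsets of $\{X_1,\dots,X_n\}$ of size at most $\delta n$, of the least value of $\sum_i\|x_{i+1}-x_i\|_\beta^2$ over cyclic orders of the subset. For large $n$, $\E\mathcal T(\delta)\le C\delta^{1/10}nd_*$.
\end{lemma}

\begin{proof}
At level $\ell\ge0$, cut each coordinate $\sqrt{\beta_k}x_k$ with $\beta_k>4^\ell$ at the multiples of $2^\ell$, and leave the others uncut. Let $m_\ell$ be the number of cut coordinates. These partitions are nested, and by \eqref{eq:head} they become trivial at a level $\ell_1=o(\log n)$. Two points in one cell of level $\ell$ satisfy
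\[
\|x-x'\|_\beta^2\le4^\ell(\chi(x)+\chi(x')),\qquad\chi(x)=\sum_{k\le p}\min(1,\beta_k)(1+2x_k^2),
\]
and $\E\chi(X_1)^2\le Cd_*^2$.

Let $N_\ell$ be the number of occupied cells of level $\ell$, and let $N_{-1}=n$. Using $\min(1,t)\le\sqrt t$ and summing the Gaussian masses in each coordinate, we get
\[
\E N_\ell\le\sum_{\text{cells}}\sqrt{n\mu(\text{cell})}\le\sqrt n\prod_{k\le m_\ell}(C\beta_k4^{-\ell})^{1/4}.
\]
If $m_\ell<20$, this is at most $n^{1/2+o(1)}$. In general it is at most $n(C2^{-\ell/2})^{m_\ell}$, because $\frac14\log\beta_k\le\frac12r(\beta_k)+C$. Together with $N_\ell\le n$, these bounds give $\E N_\ell\le Cn32^{-\ell}$ for all $\ell\le\ell_1$.

Order a subset so that each cell is an interval. At most $\min(\delta n,N_{\ell-1})$ steps have a smallest common cell of level $\ell$. Two applications of Cauchy--Schwarz give
\[
\E\mathcal T(\delta)\le Cnd_*\sum_{\ell\ge0}4^\ell\min(\delta,32^{-\ell})^{1/2}\le C\delta^{1/10}nd_* .\qedhere
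\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
\emph{Step 1: the small components.} A function on $SO(n)$ that is $K$-Lipschitz in the Frobenius norm deviates from its mean by $t$ with probability at most $2e^{-cnt^2/K^2}$ \cite[Theorem 5.17]{meckes}. The function $\sum_ku_k^\top B_ku_k$ has $K\le2(\sum_k\|B_k\|^2)^{1/2}$ and does not depend on the signs of the $u_k$. Hence, for fixed matrices $B_k$, with probability at least $1-n^{-3n}$,
\begin{equation}\label{eq:haar}
\Big|\sum_k\big(u_k^\top B_ku_k-\tfrac1n\operatorname{Tr}B_k\big)\Big|\le C\Big(\log n\sum_k\|B_k\|^2\Big)^{1/2}.
\end{equation}
Take $B_k=\beta_kP^\top C_aP$ for $k>p$ and $B_k=0$ otherwise. By \eqref{eq:tail} the right side is $o(d_*)$, and $1-\gamma_k=(1+o(1))\beta_k\av a$ for $k>p$. A union bound shows that w.h.p., for all $P\in G$,
\begin{equation}\label{eq:small}
\sum_{k>p}\beta_k\|DPu_k\|^2=\sum_{k>p}(1-\gamma_k)+o(d_*).
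\end{equation}

\emph{Step 2: the lower bound.} Let $h_k=(1+tg_k)/s_k$, where $0\le t\le1/2$ and the $g_k$ are even, bounded by $1$, and of uniformly bounded variation. By Lemma~\ref{lem:scalar} and \eqref{eq:head}, $\log h_k$ has variation $O(\log n)$. Thus $\log\det C_{h_k}=n\av\log h_k+O(\log n)$. For fixed $P$,
\[
\E\exp\Big(-\frac12\sum_{k\le p}(Pz_k)^\top(C_{h_k}-I)Pz_k\Big)=\prod_{k\le p}(\det C_{h_k})^{-1/2}.
\]
By Markov's inequality and $|G|\le n^n$, with probability at least $1-e^{-2n}$ every $P\in G$ satisfies
\[
\frac1n\sum_{k\le p}(Pz_k)^\top(C_{h_k}-I)Pz_k\ge\sum_{k\le p}\av\log h_k-2\log n-5 .
\]
By \eqref{eq:formula} and \eqref{eq:tail}, $\sum_{k\le p}\av\log(1/s_k)=2\log n-o(d_*)$. Returning to the $u_k$, we obtain
\begin{equation}\label{eq:lower}
\sum_{k\le p}\big((Pu_k)^\top C_{h_k}Pu_k-1\big)\ge\sum_{k\le p}\av\log(1+tg_k)-o(d_*).
\end{equation}
For $t=0$ the left side is $\sum_{k\le p}(\beta_k\|DPu_k\|^2-(1-\gamma_k))$. With \eqref{eq:small}, this proves $\eta^*(G,S)\ge(1-o(1))d_*$.

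\emph{Step 3: a motif within the budget.} Fix $\epsilon\in(0,1/2)$. For $k\le p$ put
\[
\tilde s_k=\min\big(s_{(1-\epsilon)\beta_k},\,H/\beta_k\big),
\]
where $H=H(\epsilon)$ is large. Replacing $\beta_k$ by $(1-\epsilon)\beta_k$ lowers $r$ by at least $c\epsilon\min(1,\beta_k^2)$. The truncation has no effect when $\beta_k\le1$. Otherwise it lowers $\av\log s_{(1-\epsilon)\beta_k}$ by at most $\av\log_+(2/(Ha))$, which tends to zero as $H\to\infty$. Using \eqref{eq:tail} for the indices $k>p$, we can therefore arrange that
\[
R:=-\frac12\sum_{k\le p}\av\log\tilde s_k\le\log n-2c_1\epsilon v_*
\]
for an absolute constant $c_1>0$. Lemma~\ref{lem:scalar} also gives
\begin{equation}\label{eq:cost}
\beta_k\av(a\tilde s_k)\le\frac{1-\gamma_k}{1-\epsilon},\qquad\sum_{k\le p}\beta_k\av\tilde s_k\le CHd_* .
\end{equation}

Let $(y_j)$ be a centred stationary Gaussian sequence in $\R^p$ whose coordinates are independent, with spectral densities $\tilde s_k$. Let $\zeta$ be an independent centred Gaussian vector with independent coordinates of variances $1-\av\tilde s_k$. For fixed $L$, the law $Q$ of $(Y_j)_{j\in[L]}=(\zeta+y_j)_{j\in[L]}$ is a motif.

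Let $K_{k,A}$ be the covariance matrix of the $k$th coordinates of $Y_A$. By the Kolmogorov--Szeg\H{o} formula \cite[Theorem 5.8.1]{bd}, the $k$th coordinate of $y_j$ has variance $\exp(\av\log\tilde s_k)$ given its whole past. Factoring the determinant into conditional variances gives $\log\det K_{k,A}\ge(|A|-1)\av\log\tilde s_k$. The off-diagonal entries of $K_{k,A}$ are at most $C\min(1,\beta_k)$ in size. Consequently
\begin{align*}
\E\log q_A(Y_A)&=-\tfrac12\textstyle\sum_k\log\det K_{k,A}\le(|A|-1)R,\\
\Var\log q_A(Y_A)&=\tfrac12\textstyle\sum_k\|K_{k,A}-I\|_F^2\le CL^2v_* .
\end{align*}
Since $v_*\to\infty$, Chebyshev's inequality shows that Theorem~\ref{thm:motif}(b) applies with $M=e^{R+c_1\epsilon v_*}=o(n)$ and $\delta=o(1)$.

\emph{Step 4: joining the draws.} In the resulting coupling, call a draw \emph{intact} if all its points agree with the sample. W.h.p.\ the sample splits into intact draws and $o(n)$ single points, so there are at most $2n/L$ pieces. Order the pieces along an optimal tour of their first points, and call the resulting sequence $x$.

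Write $x=x'-y'+y$. On an intact draw, $x'$ is constantly $Y_1$, $y'$ is constantly $y_1$, and $y=(y_j)$. On a single point, $y'=y=0$. Since $a(\theta)\le C\sin^2(\theta/2)$, the norm of $Dx$ is controlled by first differences for every sequence $x$. Thus
\[
\|Dx'\|_\beta^2\le C\mathcal T(2/L),\qquad\|Dy'\|_\beta^2\le C\sum_{\text{all draws}}\|y_1\|_\beta^2 .
\]
By Lemma~\ref{lem:tour}, \eqref{eq:cost} and Markov's inequality, we can fix $L$ so large that both are at most $\epsilon^2nd_*$ with probability at least $1-\epsilon$ for large $n$.

The Fourier coefficients $\hat a(t)$ are absolutely summable, and
\[
\|Dy\|_\beta^2=\sum_{i\bmod n}\sum_{t\in\mathbb Z}\hat a(t)\langle y_i,y_{i+t}\rangle_\beta .
\]
Bound each term that leaves a draw by the arithmetic--geometric mean inequality. With $\alpha_j=\sum_{t:\,j+t\notin[L]}|\hat a(t)|$, this bounds $\|Dy\|_\beta^2$ by the sum over intact draws of
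\[
\Phi=\sum_{j,j'\in[L]}\hat a(j-j')\langle y_j,y_{j'}\rangle_\beta+\sum_{j\in[L]}\alpha_j\|y_j\|_\beta^2 .
\]
Since $\Phi\ge0$, we may sum over all the draws, which are independent. Since $\sum_j\alpha_j=o(L)$, \eqref{eq:cost} gives
\[
\E\Phi\le L\sum_{k\le p}\beta_k\av(a\tilde s_k)+CHd_*\sum_j\alpha_j\le L\Big(\sum_{k\le p}(1-\gamma_k)+C\epsilon d_*\Big)
\]
for large $L$. As a nonnegative Gaussian quadratic form, $\Phi$ satisfies $\Var\Phi\le2(\E\Phi)^2$, so its sum over the draws concentrates. The triangle inequality now yields
\[
\tfrac1n\|Dx\|_\beta^2\le\sum_{k\le p}(1-\gamma_k)+C\epsilon d_*
\]
with probability at least $1-\epsilon-o(1)$. Return to the $u_k$, add \eqref{eq:small}, and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Assume $|g|\le1$ and put $I_k=(Pu_k)^\top C_{g/s_k}Pu_k$. Fix $t\in(0,1/2]$. In \eqref{eq:lower} take $g_k=\pm g$ for $k\le\min(p,d_*)$, and $g_k=0$ otherwise. Since $2^pe^{-2n}\to0$, the inequality holds w.h.p.\ for all choices of signs at once. By near-optimality and \eqref{eq:small}, its left side is $t\sum\pm I_k+o(d_*)$. As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
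\[
\sum_{k\le\min(p,d_*)}|I_k-\av g|\le td_*+o(d_*),
\]
and $t$ is arbitrary.

If $d_*>p$, apply \eqref{eq:haar} with $B_k=\pm P^\top C_{g/s_k}P$ for $p<k\le d_*$, and take a union bound over $P$ and the signs. Here $s_k\to1$ uniformly, so these terms contribute $o(d_*)+C\sqrt{d_*\log n}=o(d_*)$.
\end{proof}

\subsection{Arbitrary neuron densities}

Now let the rows of $S$ be i.i.d.\ in a fixed space $\R^d$. For a first layer with input autocorrelation $\Sigma$, the rows may be taken to be $\Sigma^{1/2}w_i$, where $w_i$ is the weight vector of neuron $i$. In this subsection $D$ is the finite-difference matrix, and $\Delta x_j=x_j-2x_{j-1}+x_{j-2}$.

\begin{theorem}[Fixed dimension]\label{thm:density}
There are absolute constants $d_0$ and $C$ with the following property. Let $d\ge d_0$, and let the rows of $S$ be i.i.d.\ with a bounded, almost everywhere continuous density $\rho$ on $\R^d$ that has a finite third moment. Then w.h.p.
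\[
d+2\ \le\ \frac{2\pi e\;n^{2/d}\,\eta^*(\Sn,S)}{\int\rho^{1-2/d}}\ \le\ d+2+\frac{C\log^2d}{d}.
\]
\end{theorem}

\begin{remark}
The integral is finite for $d>6$ by H\"older's inequality. It equals $\exp(2H/d)$, where $H$ is the R\'enyi entropy of $\rho$ of order $1-2/d$. For uniform points in a unit cube, the mean squared distance to the nearest neighbour is asymptotic to $\frac{d+\log d+O(1)}{2\pi e}n^{-2/d}$. So in high dimension the optimal second differences are smaller than the first differences of any tour. The construction exploits momentum: a large step opens many continuations, and these pay for later small steps.
\end{remark}

Order points so that each dyadic cube is an interval, as in Lemma~\ref{lem:tour}. For $d\ge3$, this gives any $k$ points of $[0,1]^d$ a cyclic order with
\begin{equation}\label{eq:dyadic}
\sum_i|x_{i+1}-x_i|^2\le\sum_{\ell\ge0}d\,4^{-\ell}\min(k,2^{d(\ell+1)})\le Cd\,k^{1-2/d}.
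\end{equation}
The main work is the uniform case.

\begin{lemma}\label{lem:cube}
For $d\ge d_0$ and $n$ large in terms of $d$, independent uniform points in $[0,1]^d$ satisfy
\[
\E\,\eta^*(\Sn,S)\le\frac{n^{-2/d}}{2\pi e}\Big(d+2+\frac{C\log^2d}{d}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a Gaussian loop.} Let $L=\lfloor d^2/\log d\rfloor$. For $i\in[L]$ put $h=L+2-i$. Define $v^{(i)}\in\R^{L+2}$ to be $0$ before position $i$, to be $1$ at position $i$, and to have entries
\[
v^{(i)}_{i+t}=-\frac{2(2h+1-3t)}{h(h-1)},\qquad1\le t\le h .
\]
Direct summation shows that $v^{(i)}$ is orthogonal to all affine sequences, and that
\[
\|v^{(i)}\|^2=\frac{(h+1)(h+2)}{h(h-1)}\in\big[1,\,1+10/h\big].
\]
Each $v^{(i)}$ is affine on the support of every later one. So these vectors form an orthogonal basis of the complement $V$ of the affine sequences.

Let $\xi_1,\dots,\xi_L$ be independent standard Gaussian vectors in $\R^d$, and write $\varphi$ for their density. Define $y$ by $y_j=0$ for $j\le0$ and $\Delta y=\sum_iv^{(i)}\xi_i$. Since $\Delta$ maps the sequences supported in $[L]$ onto $V$, the sequence $y$ is supported in $[L]$. Moreover $y_j-\xi_j$ is a linear combination of $\xi_1,\dots,\xi_{j-1}$. We need two variance bounds, both per coordinate.

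First, for $i<L$ the coefficient of $\xi_i$ in $y_{i+1}$ is $2-4/h\ge2/3$. Its coefficient in $y_{i+1}-y_i$ is $1-4/h$, which has size at least $1/5$ unless $h=4$. If $h=4$, the coefficient of $\xi_{i-1}$ in that difference is $-3/10$. Hence, for $1\le i<j\le L$,
\begin{equation}\label{eq:var}
\Var(y_j-y_i)\ge\tfrac{26}{25},\qquad\Var(y_j\mid\xi_1,\dots,\xi_{j-2})\ge\tfrac{26}{25}.
\end{equation}

Second, put $\partial_i=\min(i,L+1-i)$. Then $\Var(y_i-y_j)\ge c\,\partial_i$ for distinct $i,j\in[L]$. To see this, note that the covariance of $\Delta y$ dominates the projection onto $V$. So $\Var(y_i-y_j)\ge(g_i-g_j)^2/\|\Delta g\|^2$ for every nonzero real sequence $g$ supported in $[L]$. Take $g_l=g_0((l-i)/\partial_i)$ with $g_0$ smooth and supported in $[-1,1]$, so that $\|\Delta g\|^2\le C\partial_i^{-3}$. If $|j-i|\le\partial_i/2$, use a fixed $g_0$ equal to the identity on $[-\frac12,\frac12]$. Otherwise use a fixed $g_0$ supported in $[-\frac12,\frac12]$ with $g_0(0)=1$. In both cases $|g_i-g_j|\ge1/\partial_i$.

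\emph{Step 2: typical loops.} For $|A|\ge2$, let $b(A)$ be the number of maximal intervals in $A$. At most $L^{2b}$ sets have $b(A)=b$. Let $A'=A\setminus\{\min A\}$, and let $p_A$ be the density of $(y_j-y_{\min A})_{j\in A'}$, evaluated at its random argument. There are absolute constants $c_0\in(0,1/2)$ and $w_0$ such that the following hold with probability at least $1-e^{-cd}$:
\begin{itemize}
\item[(i)] $p_A\le e^{-4c_0db(A)}\prod_{j\in A'}\varphi(\xi_j)$ for all $|A|\ge2$;
\item[(ii)] $|\Delta y_j|\le3\sqrt d$ for all $j$;
\item[(iii)] $|y_i-y_j|>6\sqrt d$ for all distinct $i,j\in[L]$ with $\partial_i>w_0$.
\end{itemize}
Items (ii) and (iii) follow from chi-square tail bounds, using $\Var\Delta y_j\le6$ and the second bound of Step 1.

For (i), factor $p_A$ into successive conditional Gaussian densities $p_j$, $j\in A'$, with variances $\nu_j\ge1$. By \eqref{eq:var}, $\nu_j\ge26/25$ for the first element of $A'$ and whenever $j-1\notin A$. This covers at least $b(A)/2$ indices. Given the earlier innovations, the expectation of $(p_j/\varphi(\xi_j))^{1/2}$ is the Hellinger affinity of two Gaussians with variances $\nu_j$ and $1$. Whatever their means, it is at most $(2\sqrt{\nu_j}/(1+\nu_j))^{d/2}$. So, for a suitable $c_0$,
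\[
\E\Big(p_A\Big/\prod_{j\in A'}\varphi(\xi_j)\Big)^{1/2}\le e^{-4c_0db(A)} .
\]
Thus (i) fails for a given $A$ with probability at most $e^{-2c_0db(A)}$, and we sum over $A$.

\emph{Step 3: confining the likelihood.} Impose also the condition
\begin{itemize}
\item[(iv)] $\big|\sum_{j\le t}(|\xi_j|^2-d)\big|\le c_0d$ for all $t\le L$.
\end{itemize}
Its probability is bounded below by the usual small deviation argument \cite{mog}, as follows. In a block of $\lfloor c_0^2d/100\rfloor$ steps, the partial sums stay within $c_0d/2$ with probability at least $7/8$, by Kolmogorov's inequality. The block sum has either prescribed sign with probability at least $3/8$, by the central limit theorem. Steering each block towards zero shows that (iv) has probability at least $4^{-CL/d}=e^{-o(d)}$.

For large $d$, the event $\mathcal G$ that (i)--(iv) all hold therefore has probability at least $e^{-c_0d}$. On $\mathcal G$, (iv) gives
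\[
\prod_{j\in A'}\varphi(\xi_j)\le(2\pi e)^{-d|A'|/2}e^{c_0db(A)} .
\]
Hence, conditionally on $\mathcal G$, the differences indexed by $A'$ have density at most $(2\pi e)^{-d|A'|/2}e^{-2c_0db(A)}$. Also $|\xi_i|^2\le2d$ on $\mathcal G$, so
\begin{equation}\label{eq:energy}
\|\Delta y\|^2=\sum_i\|v^{(i)}\|^2|\xi_i|^2\le Ld+Cd\log L .
\end{equation}

\emph{Step 4: planting.} Let $\mu$ be uniform on the unit torus, and put $\sigma_m^2=m^{-2/d}/(2\pi e)$. Let $Q_m$ be the law of $(\zeta+\sigma_my_j)_{j\in[L]}$, where $\zeta\sim\mu$ is independent and $y$ is conditioned on $\mathcal G$. This is a motif. By (ii) its diameter tends to zero as $m\to\infty$, so for large $m$ Step 3 gives
\[
\|q_A\|_\infty\le m^{|A|-1}e^{-2c_0db(A)} .
\]

We next bound $\kappa(A)$. By (ii), we may take $q_A$ to vanish unless every second difference of three consecutive indices in $A$ has size at most $3\sqrt d\,\sigma_m$. Fix a draw $Y$, and consider an injection $\psi$ with $q_A(Y\circ\psi)>0$. Specify $\psi$ on the first two elements of each interval of $A$. Specify also the preimages, if any, of the $2w_0$ or fewer indices with $\partial_i\le w_0$. By (iii), every other value of $\psi$ is forced by the two values before it. So $\kappa(A)\le L^{Cb(A)}$, and Lemma~\ref{lem:plant} gives
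\[
\mathcal W(\mu^m,Q_m\otimes\mu^{m-L})^2\le\sum_{b\ge1}L^{Cb}e^{-2c_0db}\le e^{-c_0d}.
\]

\emph{Step 5: joining the loops.} Apply \eqref{eq:telescope} with $Q_m$ for $m=n,n-L,\dots$, as long as $m\ge n/L$. Keep a draw if it is intact and if, together with its centre $\zeta$, it does not cross the boundary of the cube. Treat all other sample points as single pieces. The number $k$ of pieces satisfies
\[
\E k\le 2n/L+e^{-c_0d/2}n+o(n)\le3n/L .
\]
Order the pieces by \eqref{eq:dyadic}, applied to the centres and the single points. Write the resulting sequence as $x'+x''$, where $x'$ is constant on pieces and $x''$ is $\sigma_my$ on draws and zero elsewhere.

Then $\|Dx'\|^2\le Cdk^{1-2/d}$, and $Dx'$ has at most $2k$ nonzero entries. The sequence $Dx''$ is a sum of shifted copies of $\sigma_m\Delta y$, and neighbouring copies overlap in at most two positions. Since $\sigma_m^2\le L^{2/d}\sigma_n^2\le2\sigma_n^2$, (ii) bounds each entry of $Dx''$ by $C\sqrt d\,\sigma_n$. With \eqref{eq:energy}, it follows that
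\[
\|D(x'+x'')\|^2\le(Ld+Cd\log L)\sum_m\sigma_m^2+Cdk^{1-2/d}+Ckd\sigma_n^2 .
\]
Finally, $L\sum_mm^{-2/d}\le\int_0^nt^{-2/d}dt=\frac d{d-2}n^{1-2/d}$. The expected cost is therefore at most
\[
\frac{n^{1-2/d}}{2\pi e}\Big(\frac{d^2}{d-2}+\frac{Cd\log L}{L}\Big).
\]
This proves the lemma, because $d^2/(d-2)=d+2+4/(d-2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
\emph{Upper bound.} Fix $\epsilon>0$. Choose finitely many cubes $B$ from a fine grid so that $\rho_B=\inf_B\rho$ is positive and $\sum_B\rho_B|B|\ge1-\epsilon$. Write $\rho$ as a mixture accordingly. The sample then splits into uniform samples of sizes $n_B\sim n\rho_B|B|$ in the cubes, independent given their sizes, and a remainder of expected size at most $\epsilon n$.

The optimal total cost in $B$ is $|B|^{2/d}n_B^{1-2/d}\sim n^{1-2/d}|B|\rho_B^{1-2/d}$ times a random factor. Lemma~\ref{lem:cube} bounds the mean of this factor, and \eqref{eq:dyadic} bounds the factor itself by $Cd$. After division by $n^{1-2/d}$, the sum over cubes thus has conditional mean at most the claimed bound, up to $o(1)$. Its conditional variance tends to zero with the mesh.

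Split the remainder into the unit ball and the shells $2^{i-1}\le|x|<2^i$. Their sizes satisfy $\E k_i\le n\min(\epsilon,C_\rho8^{-i})$. By \eqref{eq:dyadic}, touring them in turn has expected cost at most
\[
Cd\sum_i4^i(\E k_i)^{1-2/d}=o_\epsilon(1)\,n^{1-2/d}\qquad(d>6).
\]
Concatenating all the tours changes a bounded number of second differences, at a cost $O(1+\max_i|X_i|^2)=o(n^{1-2/d})$ w.h.p. Now let $\epsilon$ and the mesh tend to zero, enlarging $C$ to absorb the errors.

\emph{Lower bound.} It suffices to consider orders $x$ with $\|Dx\|^2=O(n^{1-2/d})$. For these, w.h.p.
\[
\sum_i|x_{i+1}-x_i|^2\le\|x\|\,\|Dx\|=O(n^{1-1/d}).
\]
So only $O(n^{1-1/(3d)})$ steps are longer than $n^{-1/(3d)}$. Fix finitely many disjoint cubes of positive probability. W.h.p.\ at most $n^{1-1/(3d)+o(1)}$ sample points lie within $n^{-1/(3d)}$ of their boundaries. Hence the order enters each cube $B$ at most $n^{1-1/(4d)}$ times. List the $m\sim n\int_B\rho$ points of $B$ in tour order. Outside a set $E\supseteq\{1,2\}$ of $k=\lceil3n^{1-1/(4d)}\rceil$ indices, the second differences of this list are second differences of $x$.

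Given $m$, these points are i.i.d.\ with density at most $F=\sup_B\rho/\int_B\rho$. Define $\sigma$ by $F(2\pi e\sigma^2)^{d/2}=e/m$. For a fixed order and a fixed $E$, integrating from the last point backwards gives
\[
\E\exp\Big(-\frac1{2\sigma^2}\sum_{j\notin E}|\Delta x_j|^2\Big)\le\big(F(2\pi\sigma^2)^{d/2}\big)^{m-k}=\big(e^{1-d/2}/m\big)^{m-k}.
\]
There are at most $m!\,m^k$ choices of order and $E$, and $k\log m=o(m)$. So the probability that some choice has $\sum_{j\notin E}|\Delta x_j|^2\le(1-\epsilon)md\sigma^2$ is at most $e^{-\epsilon md/2+o(m)}$. Summing over the cubes, w.h.p.
\[
n^{2/d}\eta^*(\Sn,S)\ge(1-2\epsilon)\frac{de^{2/d}}{2\pi e}\sum_B\Big(\sup_B\rho\Big)^{-2/d}\int_B\rho .
\]
As the cubes become finer and exhaust $\R^d$, the sum has lower limit at least $\int\rho^{1-2/d}$, by Fatou's lemma. Since $de^{2/d}>d+2$, the proof is complete.
\end{proof}

\subsection{Permutation descrambling after training}\label{sec:training}

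The hypotheses above persist in several standard models of training.

\begin{proposition}\label{prop:train}
Initialize the weight matrices independently, each with i.i.d.\ centred Gaussian entries.

(a) For any activation, every hidden preactivation matrix $S$ is rotation invariant at initialization.

(b) For a linear network of any depth, this remains true throughout gradient descent on any differentiable loss of the outputs.

(c) For any $S,S'$ and $G$, $\ |\eta^*(G,S)^{1/2}-\eta^*(G,S')^{1/2}|\le\|D\|\,n^{-1/2}\|S-S'\|_F$.
\end{proposition}

\begin{proof}
For (a), $W_\ell$ is rotation invariant and independent of its input. For (b), the map $(W_\ell,W_{\ell+1})\mapsto(OW_\ell,W_{\ell+1}O^\top)$ is an isometry that preserves the loss and the initial law. It therefore commutes with gradient descent, and it sends $S$ to $OS$. Part (c) is the triangle inequality.
\end{proof}

So, whenever the learned spectrum satisfies (H), Theorems~\ref{thm:value} and~\ref{thm:shape} apply to trained deep linear networks. They also apply to the hidden layer of the model of \cite{saxe} treated in \cite{ssc}, when its initial rotation is Haar distributed. Since $\mathcal E\ge n^{-o(1)}\lambda_1$, part (c) extends Theorem~\ref{thm:value} to nonlinear layers whose rows move by at most $n^{-c}\lambda_1^{1/2}$ in root mean square during training.

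Likewise, Theorem~\ref{thm:density} holds whenever the rows are within root mean square distance $o(n^{-1/d})$ of an i.i.d.\ sample. Couplings of this kind underlie the mean-field theory of two-layer networks \cite{mmn}. The regularity of the trained density must be checked separately.

\subsection{Other descrambler groups}\label{sec:groups}

No intermediate group gives a third kind of answer. The closed groups between $\langle-I,\Sn\rangle$ and $O(n)$ were classified by Li and Whitney \cite{lw}. We include a short proof of the consequence that we need.

\begin{proposition}\label{prop:groups}
Let $n\ge12$, and let $G$ be a closed group with $\Sn\subseteq G\subseteq O(n)$. Then one of the following holds: $|G|\le n^n$; or $G=O(n)$; or $G$ preserves the line $\R\mathbf 1$ and contains $O(\mathbf 1^\perp)$.
\end{proposition}

\begin{proof}
As an $\Sn$-module, $\mathfrak{so}(n)$ is the sum of the non-isomorphic irreducible modules $\mathfrak{so}(\mathbf 1^\perp)$ and $\mathbf 1\wedge\mathbf 1^\perp$. The second is not a subalgebra. So the Lie algebra of $G$ is $0$, $\mathfrak{so}(n)$ or $\mathfrak{so}(\mathbf 1^\perp)$. Since $G$ contains a transposition and normalizes its Lie algebra, the last two cases give the last two alternatives.

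If $G$ is finite, the orbit of $e_1-e_2$ is the root system of a finite reflection group. The group $G$ permutes its irreducible components transitively, and one of them contains $A_{n-1}$. So the system is irreducible of rank $n-1$ or $n$, and hence has type $A$, $B$ or $D$ \cite[Chapter 2]{hum}. Its reflection group has order at most $2^nn!$. There are at most two diagram symmetries and two choices of sign on the orthogonal complement. Thus $|G|\le2^{n+2}n!\le n^n$.
\end{proof}

In the first case Theorem~\ref{thm:value} applies. In the other two the solution is the SVD of \cite{ssc}; in the third, it is applied to the centred matrix on $\mathbf 1^\perp$, since $D\mathbf 1=0$.

\section{Examples}

\subsection{Flat and decaying spectra}

Let $\lambda_1=\cdots=\lambda_d=1$, with all other eigenvalues zero and $d\to\infty$. Then $\mathcal E=d(1-\gamma(\beta))/\beta$, where $r(\beta)=(\log n)/d$. Letting $\beta\to\infty$ or $\beta\to0$ gives
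\[
\eta^*(\Sn,S)\sim
\begin{cases}
e^{\av\log a}\,d\,n^{-2/d},&d\ll\log n,\\
d\av a,&d\gg\log n.
\end{cases}
\]
The factor $e^{\av\log a}$ is $1$ for finite differences and $(\pi/e)^4$ for the spectral matrix. The value $d\av a$ is that of a random order, so beyond logarithmic rank permutations gain nothing to first order. The orthogonal optimum, in contrast, is of order $d^5n^{-4}$.

For $\lambda_k=k^{-\alpha}$ with $\alpha>1$, the sums in \eqref{eq:formula} are Riemann sums, and
\[
\eta^*(\Sn,S)\sim(\log n)^{1-\alpha}\Big(\int_0^\infty r(t^{-\alpha})\,dt\Big)^{\alpha-1}\int_0^\infty\big(1-\gamma(t^{-\alpha})\big)\,dt .
\]
Here the orthogonal optimum decays as a power of $n$.

\subsection{Two layers with the same singular values}

Take neurons that are either standard Gaussian in $\R^d$ or uniform on $[-\sqrt3,\sqrt3]^d$. The two layers have asymptotically equal singular values, and hence asymptotically equal orthogonal optima. But $\int\rho^{1-2/d}$ is $2\pi(1-2/d)^{-d/2}$ for the first and $12$ for the second. By Theorem~\ref{thm:density}, for large $d$ the ratio of their permutation optima is close to $12/(2\pi e)\approx0.70$.

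The Gaussian case also shows that (H) cannot simply be dropped. At fixed rank and with finite differences, \eqref{eq:formula} gives $\mathcal E\sim dn^{-2/d}$, while the true optimum exceeds $(d+2)n^{-2/d}$.

\section{Conclusion}

Descrambling over closed groups between $\Sn$ and $O(n)$ has two regimes. The infinite groups return the SVD. The finite ones can spend about $\log n$ units of information per neuron, and on a rotation-invariant layer they spend it on low-pass filters with explicit cutoffs. Smoothness along the neuron index is therefore evidence of structure beyond the singular values only when it beats the value \eqref{eq:formula}. Theorem~\ref{thm:density} identifies one kind of structure that does so: a neuron distribution with lower R\'enyi entropy than the Gaussian.

Our results are asymptotic, and the constructions prove existence without giving an algorithm. We have not shown that the normalized optimum in Theorem~\ref{thm:density} converges for fixed $d$, only that it stays in a window of width $O(d^{-1}\log^2d)$. Finding its exact value, and treating trained layers whose neurons are strongly dependent, remain open.

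\end{document}
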